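# A SHORT PROOF OF URYAS'EV'S DIFFERENTIATION FORMULA FOR INTEGRALS OVER SETS GIVEN BY INCLUSION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

S. Uryas'ev expressed the gradient of an integral over the set $\{y: f(x,y)\in B\}$, where $B\subseteq R$ is measurable, as an integral over the same set. This note gives a short proof under his hypotheses. Near the relevant set, the integrand is continuously differentiable, $f_x,f_y,f_{xy},f_{yy}$ are continuous and $f_y\ne0$. Either that set is bounded or his tail conditions hold. The proof rests on one integration by parts and dominated convergence. It requires neither a change of variables nor an approximation of the indicator of $B$.

## CONTENTS

1. Introduction
2. The gradient formula on a bounded set
3. The gradient formula on an unbounded set
4. The linear case

References

## 1. INTRODUCTION

Consider the integral

$$F(x)=\int_{\mu(x)}p(x,y)\,dy,\qquad \mu(x)=\{y\in R^m: f(x,y)\in B\},\tag{1}$$

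with $f,p:R^n\times R^m\to R$ and $B\subseteq R$. When $p(x,\cdot)$ is a density, $F(x)$ is the probability that a random constraint is satisfied. We take $B$ to be Lebesgue measurable. A remark in Section 2 covers every other $B$ for which the integrals in question exist. An integral over a set always means the integral of the product with its indicator.

Uryas'ev [10] wrote the gradient of (1) as a volume integral. His proof defines a substitution by an implicit equation, shows in three lemmas that it is smooth, injective and surjective, and then expands its Jacobian. One can shorten this by using $f$ as a local coordinate, as in the pull-back of distributions [4, Section 6.1], or by moving the set along a flow and applying the transport theorem [2]. These routes still need the inverse function theorem or the smoothness of flows, together with the change of variables formula.

Formulae of the same type were obtained, under their own hypotheses, by E. Fournié et al. [3] and by Y. Peng, M. Fu, J.-Q. Hu and B. Heidergott [7]. They smooth the discontinuous factor, differentiate, and integrate by parts. A further argument must then show that the derivatives converge to the derivative of the limit. The streamlined derivation of X. Ren and M. Fu [8] uses both smoothing and a change of variables.

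The proof below avoids all these steps. We write $F(x)=\int\langle u_y,w\rangle\,dy$, where $u$ is Lipschitz and $w$ is continuously differentiable. We split the increment of this product into two terms and integrate one of them by parts. In the resulting exact identity (6), the discontinuous factor appears only at the fixed point $x_0$, so dominated convergence applies at once.

The ingredients have precedents. The field $f_y/\|f_y\|^2$ occurs in [10] and in the density formula of Malliavin calculus [6, Section 2.1]. M. Altmayer and A. Neuenkirch [1] use integration by parts to replace a discontinuous payoff by its primitive, for numerical purposes. In our setting that device gives $F=-\int u\operatorname{div}w\,dy$. Differentiating this expression directly would require $p_{xy}$ and $f_{xyy}$, which need not exist. The step that we have not seen used for this theorem is to split the increment *before* integrating by parts. Our only lemma is classical (see [5, Theorem 6.19]), and we include its proof.

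Apart from elementary calculus, we use Fubini's theorem, dominated convergence, and Lebesgue's fundamental theorem of calculus on the line. The last says that an indefinite integral of a bounded measurable function has that function as its derivative almost everywhere, and that a Lipschitz function is the integral of its derivative.

## 2. THE GRADIENT FORMULA ON A BOUNDED SET

Fix a bounded neighborhood $V$ of $x_0\in R^n$ and put

$$T(x)=\{y:p(x,y)\neq0\},\qquad K=\operatorname{cl}\Big(\bigcup_{x\in V}\mu(x)\cap\bigcup_{x\in V}T(x)\Big),\qquad G=\operatorname{cl}V\times K .$$

With the divergence always taken in $y$, define

$$w=\frac{p\,f_y}{\|f_y\|^{2}},\qquad q_i=p_{x_i}-\operatorname{div}(f_{x_i}w),\quad i=1,\dots,n.\tag{2}$$

In the notation of [10], $\Lambda=f_xw^T$ and $q=p_x-\Lambda\nabla_y$.

**THEOREM 1** (Uryas'ev) *Suppose that:*

1. *$G$ is bounded;*
2. *$f_x,f_y,f_{xy},f_{yy}$ exist and are continuous on an open set containing $G$;*
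3. *$p_x,p_y$ exist and are continuous on an open set containing $G$;*
4. *$\|f_y\|\ge\gamma>0$ on $G$.*

*Then $F$ is differentiable at $x_0$, and*

$$F_x(x_0)=\int_{\mu(x_0)}q(x_0,y)\,dy.\tag{3}$$

The hypotheses define $q$ on any open set $\Omega\supseteq G$ on which the listed derivatives are continuous and $f_y\ne0$. Outside $\Omega$ the integrand in (3) is read as zero. Step 1 below shows that the choice of $\Omega$ is immaterial. By Schwarz's theorem [9, Theorem 9.41], condition 2 implies that the mixed derivatives of $f$ exist in both orders and agree. Hence $w$ is continuously differentiable on $\Omega$.

**PROOF** We need one fact about null sets.

**LEMMA** *If $g$ is a continuously differentiable real function on an open subset of $R^m$ and $N\subset R$ is null, then $g_y=0$ almost everywhere on $g^{-1}(N)$.*

**PROOF** Enlarge $N$ to a Borel null set. On a line parallel to the $j$-th axis, the set where $g_{y_j}\ne0$ is a countable union of compact segments. On each segment $g$ has a Lipschitz inverse, by the mean value theorem, so the preimage of $N$ in that segment has length zero. By Fubini's theorem the Borel set $\{g\in N,\ g_{y_j}\neq0\}$ is null for every $j$. □

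*Step 1. Reduction to compact support.* Since $K$ is compact, there are an open ball $U\subseteq V$ centered at $x_0$ and an open set $D\supseteq K$ with $\operatorname{cl}U\times D\subseteq\Omega$. Take a smooth function $\eta(y)$ that equals $1$ near $K$ and has compact support $S\subset D$.

If $x\in V$ and $y\in\mu(x)\setminus K$, then $p(\cdot,y)=0$ on $V$, by the definition of $K$. Replacing $p$ by $\eta p$ therefore leaves $F$ unchanged on $V$.

It also leaves the right side of (3) unchanged. Indeed, $q$ is unaffected for $y\in K$. For $y\in\mu(x_0)\setminus K$ with $(x_0,y)\in\Omega$, we have $p=0$ and $p_x=0$ at $(x_0,y)$, and the Lemma with $N=\{0\}$ gives $p_y=0$ for almost all such $y$. So $q(x_0,\cdot)=0$ almost everywhere on $\mu(x_0)\setminus K$, both before and after the replacement.

We may thus assume that $p$, $w$ and $q$ vanish for $y\notin S$. From now on $x\in U$ and $y\in D$.

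*Step 2. An identity for the increment.* Put

$$\Phi(t)=\int_0^t\mathbf 1_B(s)\,ds,\qquad u(x,y)=\Phi(f(x,y)).$$

The function $\Phi$ is 1-Lipschitz, and $\Phi'=\mathbf 1_B$ outside a null set $N$. For each fixed $x$, the Lemma gives $f(x,y)\notin N$ for almost all $y$, because $f_y\neq 0$. At these points $u$ is differentiable by the ordinary chain rule, and

$$u_x=\mathbf 1_B(f)\,f_x,\qquad u_y=\mathbf 1_B(f)\,f_y.\tag{4}$$

In particular $\mathbf 1_B(f(x,\cdot))$ is measurable. Since $\langle f_y,w\rangle=p$,

$$F(x)=\int_D\langle u_y,w\rangle\,dy.\tag{5}$$

Let a superscript $0$ denote the value at $(x_0,y)$. We have

$$\langle u_y,w\rangle-\langle u^0_y,w^0\rangle=\langle u_y^0,\,w-w^0\rangle+\langle (u-u^0)_y,\,w\rangle .$$

Integrate the last term by parts. This is legitimate because each $(u-u^0)w_j$, extended by zero, is Lipschitz in $y$ with compact support, so its $y_j$-derivative integrates to zero. We obtain

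$$F(x)-F(x_0)=\int_D\Big[\langle u_y^0,\,w-w^0\rangle-(u-u^0)\operatorname{div}w\Big]\,dy.\tag{6}$$

*Step 3. Passage to the limit.* Denote the integrand in (6) by $I(x,y)$ and put $\Delta x=x-x_0$. The first derivatives of $f$ and $w$ are bounded on $\operatorname{cl}U\times S$, and $\Phi$ is Lipschitz. Hence, for almost all $y$,

$$|I(x,y)|\le C\|\Delta x\|\,\mathbf 1_S(y).\tag{7}$$

Fix $y$ with $f(x_0,y)\notin N$. By (4) at $x_0$ and the continuity of $\operatorname{div}w$,

$$I(x,y)=\mathbf 1_B(f^0)\sum_{i=1}^n\big[\langle f_y,w_{x_i}\rangle-f_{x_i}\operatorname{div}w\big]^0\,\Delta x_i+o(\|\Delta x\|).$$

The bracket equals $q_i$, as one sees by subtracting the two product rules

$$p_{x_i}=\langle f_{x_iy},w\rangle+\langle f_y,w_{x_i}\rangle,\qquad \operatorname{div}(f_{x_i}w)=\langle f_{x_iy},w\rangle+f_{x_i}\operatorname{div}w .$$

Thus, for almost all $y$,

$$\frac{I(x,y)-\mathbf 1_B(f^0)\langle q^0,\Delta x\rangle}{\|\Delta x\|}\to0\qquad\text{as }\Delta x\to0 .$$

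By (7) and the continuity of $q^0$, this quotient is bounded by a constant multiple of $\mathbf 1_S$. Dominated convergence in (6) gives

$$F(x)-F(x_0)=\Big\langle\int_{\mu(x_0)}q(x_0,y)\,dy,\ \Delta x\Big\rangle+o(\|\Delta x\|).\qquad\square$$

**REMARK** No measurability condition on $B$ is stated in [10]. Theorem 1 holds for an arbitrary $B$, provided that the integrals in (1) and (3) exist.

To see this, perform Step 1 and choose a Borel set $B_0\subseteq B$ such that every compact subset of $B\setminus B_0$ is null. A countable union of compact sets exhausting the inner measure of each $B\cap[-k,k]$ will do. Suppose $E\subseteq D$ is measurable and $f(x,E)\subseteq B\setminus B_0$. Every compact subset of $E$ has a compact, hence null, image, and is therefore null by the Lemma. So $E$ is null.

Apply this to the sets of $y\in D$ at which $f\in B\setminus B_0$ and the integrand of (1), or of (3), is nonzero. These sets are measurable because the integrals exist. Hence replacing $B$ by $B_0$ changes neither integral, and Steps 2 and 3 apply to $B_0$.

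## 3. THE GRADIENT FORMULA ON AN UNBOUNDED SET

The second theorem of [10] follows from the first by Uryas'ev's own truncation argument, which we include for completeness. In this section put

$$A=\bigcup_{x\in V}\mu(x),\qquad G=\operatorname{cl}(V\times A),\qquad G^r=\operatorname{cl}\big(V\times(A\cap B^r)\big),$$

where $B^r\subset R^m$ is the ball of radius $r$ about the origin. Given functions $p^r:R^n\times R^m\to R$ for $r>0$, define $F^r$ and $q^r$ by (1) and (2) with $p^r$ in place of $p$. As in [10], the integrals $F$ and $F^r$ are understood to exist.

**THEOREM 2** (Uryas'ev) *Suppose that:*

1. *$f_x,f_y,f_{xy},f_{yy}$ exist and are continuous on an open set containing $G$;*
2. *$f_y\ne0$ on $G$;*
3. *$p_x,p_y$ exist and are continuous on an open set containing $G$;*
4. *each $p^r$ is continuously differentiable on an open set containing $G^r$, and $p^r=p$ for $x\in V$, $y\notin B^r$;*
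5. *for every $\epsilon>0$ there are $r_0,\delta>0$ such that $|F^r(x_0+\Delta x)-F^r(x_0)|\le\epsilon\|\Delta x\|$ whenever $r\ge r_0$ and $\|\Delta x\|\le\delta$;*
6. *the integrals $Q(r)=\int_{\mu(x_0)}q^r(x_0,y)\,dy$ exist and tend to $0$ as $r\to\infty$.*

*Then $F$ is differentiable at $x_0$ and (3) holds.*

**PROOF** The set that Section 2 associates with the integrand $p-p^r$ lies in the compact set $G^r\subseteq G$, on which $\|f_y\|$ is bounded away from zero. So Theorem 1 applies to $F-F^r$. For almost all $y\in\mu(x_0)$, both $p$ and $p^r$ are continuously differentiable near $(x_0,y)$. Since (2) is linear in $p$,

$$(F-F^r)_x(x_0)=\int_{\mu(x_0)}(q-q^r)(x_0,y)\,dy .$$

By condition 6, the integral $J=\int_{\mu(x_0)}q(x_0,y)\,dy$ exists, and the gradient above equals $J-Q(r)$. For every $r$ we therefore have

$$\limsup_{\Delta x\to0}\frac{|F(x_0+\Delta x)-F(x_0)-\langle J,\Delta x\rangle|}{\|\Delta x\|}\le\|Q(r)\|+\limsup_{\Delta x\to0}\frac{|F^r(x_0+\Delta x)-F^r(x_0)|}{\|\Delta x\|}.$$

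The right side tends to zero as $r\to\infty$, by conditions 5 and 6. □

## 4. THE LINEAR CASE

For the linear example of [10], identity (6) can be used directly on $D=R^m$. Let $m=n$, $f(x,y)=\langle x,y\rangle$ and $x_0\ne0$. Let $B$ be measurable, and let $p=p(y)$ be continuously differentiable with

$$\int_{R^m}\big(|p|+\|y\|\,\|p_y\|\big)\,dy<\infty .$$

For $x$ near $x_0$ we have $w=p(y)\,x/\|x\|^2$, $\|u_y\|\le\|x\|$ and $|u-u^0|\le\|y\|\,\|\Delta x\|$.

To justify the integration by parts, multiply $w$ by $\eta(y/r)$, where $\eta$ is smooth, equals $1$ on $B^1$ and vanishes outside $B^2$. The extra term is at most a constant times $\int_{\|y\|\ge r}|p|\,dy$. Letting $r\to\infty$ gives (6).

Step 3 now applies with the integrable function $|p|+\|y\|\,\|p_y\|$ in place of $\mathbf 1_S$. It shows that $F$ is differentiable at $x_0$ and recovers the formula of [10, Section 4]:

$$F_x(x_0)=-\|x_0\|^{-2}\int_{\langle x_0,y\rangle\in B}\big[\langle p_y(y),x_0\rangle\,y+p(y)\,x_0\big]\,dy .$$
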